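# Approximation Thresholds of Decision-Theoretic Troubleshooting

Claude

*Autonomous unpublished manuscript*

Troubleshooting with observations is NP-hard. We determine how closely its minimum expected cost of repair can be approximated in polynomial time. The model has a single fault out of $n$, fixed costs, and noise-free observations. With arbitrary costs, the best approximation ratio is of order $\log n$. With unit costs and dependent actions, it is of order $\log n/\log\log\log n$ for yes/no observations and $\log n/\log\log^* n$ for observations with any number of answers. We also find the order for intermediate numbers of answers and for independent actions. One greedy rule attains all these ratios. The lower bounds assume a randomized form of FPT ≠ W[1].

"The boiler has stopped. Can you tell me what is wrong?"

"Its controller can. It takes a second, if you know which register to read."

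"Which one is it?"

"That is recorded in three other registers."

"And which are those?"

"Do you have a screwdriver and a free afternoon?"

## 1. INTRODUCTION

In this invented conversation, a cheap observation is useless until other observations show where to make it. We will see that chains of this kind decide how well troubleshooting can be approximated.

The basic troubleshooting problem is solved by sorting the repair actions.[1] Practical systems also use observations, which they choose heuristically.[2,3] Vomlelová[4] proved that observations make the problem NP-hard and concluded that approximate algorithms are needed. We ask how good such algorithms can be.

### 1.1. Problem Definition

A device has exactly one fault $F$, drawn from a known distribution on $n\ge4$ faults. There are two kinds of *steps*, and each step has a fixed positive cost.

- An *action* repairs the device with a known probability that depends on $F$. The results of the actions are independent given $F$. Every fault is repaired with certainty by at least one action.
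- An *observation* returns an answer determined by $F$. It has at most $K$ possible answers, where $2\le K\le n$.

Repeating a step gives the same result. A *strategy* is a tree that selects the next step from the evidence $\mathbf e$ collected so far and stops when an action succeeds. Its expected cost of repair is denoted ECR, and the least possible ECR is denoted OPT. An algorithm has *ratio* $\rho(n)$ if its strategy always satisfies $\mathrm{ECR}\le\rho(n)\cdot\mathrm{OPT}$.

Logarithms and the entropy $H$ are binary. The iterated logarithm $\log^*x$ counts how often the logarithm must be applied to $x$ to obtain a value at most 1.

### 1.2. Variants of the Problem

We distinguish three features.

1. Costs may be arbitrary, or every step may have *unit cost*.
2. Actions are *independent* if each addresses only one fault. With *dependent* actions there is no such restriction.
3. The number of answers $K$ may be small or may grow with $n$.

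An action is *perfect* if its probability of success is 0 or 1 for each fault. Our upper bounds allow imperfect actions and any prior. Our lower bounds use only perfect actions and equally probable faults.

### 1.3. Complexity of Approximation

Without observations, a greedy rule has ratio 4 for dependent actions, and any smaller constant is NP-hard to achieve.[5,6] With observations and perfect actions, ratio $O(\log n)$ follows from work on decision trees and adaptive ranking.[7,8,9]

A related task is to *identify* one of $n$ equally probable hypotheses by unit-cost tests. For this uniform decision tree problem, Li, Liang, and Mussmann[10] proved the ratio $O(\log n/\log\mathrm{OPT})$. Chawla et al.[9] connected it to Pandora's box with correlated values and to min-sum set cover with feedback, and left the tight ratios open. Both papers obtain constant ratios in subexponential time, which is an obstacle to proving NP-hardness of an unbounded ratio.

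For identification with arbitrary priors, a logarithmic ratio is NP-hard.[11] Lín[5] states the same for troubleshooting, together with a bound of $4-\varepsilon$ for equal priors. However, the reduction in the arXiv version (Theorem 5) does not establish the logarithmic bound. It gives observations cost 1 and actions cost $c_A=1/\min_f p(f)\ge n$. Identifying the fault with at most $n-1$ observations and then repairing it is therefore within a factor of 2 of optimal on those instances.

Our lower bounds use the following form of FPT ≠ W[1].

> Clique hypothesis: There is no constant $a$ such that, for every fixed $D$, a bounded-error randomized algorithm decides in time $O(N^a)$ whether an $N$-vertex graph has a clique of size $D$.

We say that a problem has *threshold* $\tau(n)$ if ratio $O(\tau(n))$ is attainable in polynomial time and, under the clique hypothesis, ratio $o(\tau(n))$ is not. Define

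$$\Delta_{\rm dep}=\log^*n+\frac{\log\log n}{\log K},\qquad \Delta_{\rm ind}=\log^*n+\frac{\log n}{\log K}.$$

Theorems 1–3 show that the threshold is $\log n$ for arbitrary costs. For unit costs it is $\log n/\log\Delta_{\rm dep}$ with dependent actions and $\log n/\log\Delta_{\rm ind}$ with independent actions. The extreme cases are as follows.

| Costs | Answers | Dependent actions | Independent actions |
|---|---|---|---|
| arbitrary | two or more | $\log n$ | $\log n$ |
| unit | unrestricted | $\log n/\log\log^*n$ | $\log n/\log\log^*n$ |
| unit | two | $\log n/\log\log\log n$ | $\log n/\log\log n$ |

Section 5 derives thresholds for min-sum set cover with feedback and for Pandora's box with arbitrary opening costs.

## 2. A GREEDY STRATEGY

A technician choosing between replacing a fuse and reading a meter has to compare a chance of repair with a quantity of information. We fix an exchange rate between the two:

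$$\Lambda=\lceil(\log n)^{1/3}\rceil .$$

Given evidence $\mathbf e$, the *gain* of an action $A$ is $\Lambda\cdot p(A\text{ succeeds}\mid\mathbf e)$. The gain of an observation $O$ is the entropy $H(O\mid\mathbf e)$. The *greedy strategy* performs a step with the greatest gain per unit of cost.

A step already performed has gain zero, and some action always has positive gain. Each fault follows one path until it is repaired, so the greedy tree has polynomial size. Computing gains up to a constant factor changes only the constants below, so the rule can be implemented in polynomial time.

Selecting tests by information gain is a familiar heuristic.[12] The use of the entropy of a rare answer in Lemma 2 follows Li et al.[10]

**THEOREM 1.** *Assume a single fault, fixed costs, and noise-free observations with at most $K$ answers. The greedy strategy has ratio $O(\log n)$. With unit costs it has ratio $O(\log n/\log\Delta_{\rm dep})$. With unit costs and independent actions it has ratio $O(\log n/\log\Delta_{\rm ind})$.*

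For an inner node $v$ of the greedy tree, let $\mathbf e_v$ be its evidence and $p_v$ the probability of reaching it. Let $g_v$ and $c_v$ be the gain and cost of its step, and put $\eta_v=g_v/c_v$. Then

$$\mathrm{ECR}=\sum_v p_vg_v/\eta_v. \tag{1}$$

Fix an optimal strategy. Its cost $C^*$ is a function of the fault and the results of all actions, so both strategies run on the same probability space. Let $M_v$ be the least $M$ with $p(C^*\le M\mid\mathbf e_v)\ge1/2$.

**LEMMA 1.** *We have*

$$\sum_vp_vg_v\le H(F)+\Lambda\qquad\text{and}\qquad\sum_vp_vg_vM_v\le2(\log n+\Lambda)\,\mathrm{OPT}.$$

*Proof.* Consider the subtree of a node $u$. The gain of an observation equals the expected decrease in the entropy of $F$, and an action does not increase this entropy in expectation. The observations in the subtree therefore contribute at most $p_uH(F\mid\mathbf e_u)$ to $\sum p_vg_v$. Successes at different nodes are disjoint events, so the actions contribute at most $p_u\Lambda$. Taking $u$ to be the root gives the first inequality.

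Now fix $x>0$. Every node with $M_v\ge x$ lies in the subtree of a topmost such node $u$. These topmost nodes represent disjoint events, and each satisfies $p(C^*\ge x\mid\mathbf e_u)\ge1/2$. Their total probability is thus at most $2p(C^*\ge x)$. Hence

$$\sum_{v:\,M_v\ge x}p_vg_v\le2(\log n+\Lambda)\,p(C^*\ge x).$$

Integration over $x$ gives the second inequality. ■

**LEMMA 2.** *Every node satisfies $\eta_vM_v\ge1/2$. With unit costs,*

$$\eta_vM_v\ge\tfrac12\min\{\Lambda,\log(2M_v)\}.$$

*Proof.* All probabilities are conditional on $\mathbf e_v$. Call failure the *default result* of an action, and a most probable answer the default result of an observation. Let $q$ denote the probability that a step has a different result.

Follow the optimal strategy along default results, listing the steps as long as their total cost is at most $M_v$. A run with $C^*\le M_v$ ends in a success, so it departs from this path at a listed step. The values $q$ of the listed steps therefore sum to at least $1/2$. One of these steps, of cost $c$, has $q/c\ge1/(2M_v)$.

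If it is an action, its gain is $\Lambda q\ge q$. If it is an observation, its gain is at least $\log(1/(1-q))\ge q$. This proves the first claim.

With unit costs we have $q\ge1/(2M_v)$, so an action has gain at least $\Lambda/(2M_v)$. An observation has gain at least 1 if $q>1/2$, and at least the binary entropy of $q$ otherwise. Both values are at least $\log(2M_v)/(2M_v)$. ■

Lemma 2 is weak when the optimal strategy is short. The next lemma shows that some step has a large gain in that case.

**LEMMA 3.** *Assume unit costs.*

*(a) Every node satisfies $\eta_v\ge\Lambda/(2K^{M_v})$.*

*(b) Put $E=\frac13\log^*n$. If $n$ is sufficiently large and $M_v\le E$, then $\eta_v\ge E$.*

*Proof.* Write $M=M_v$ and again condition on $\mathbf e_v$.

(a) The first $M$ levels of the optimal tree contain fewer than $K^M$ nodes. The success probabilities of their actions sum to at least $1/2$, so one of them is at least $1/(2K^M)$.

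(b) Suppose $\eta_v<E$. Then every observation has entropy less than $E$. Define

$$r_1=1,\qquad r_{t+1}=r_t\,2^{4E^2r_t}.$$

We mark at most $r_t$ nodes on level $t$ of the optimal tree, starting with the root on level 1. At a marked action, mark the failure child. At a marked observation $O$ on level $t$, mark the children whose answers $o$ satisfy

$$p(O=o\mid\mathbf e_v)\ge2^{-4E^2r_t}.$$

There are at most $2^{4E^2r_t}$ such children. Apply Markov's inequality to the negative logarithm of the probability of the answer, whose mean is less than $E$. It shows that the remaining answers of $O$ have total probability at most $1/(4Er_t)$.

Summing over the marked nodes of the first $M\le E$ levels, the run meets an unmarked answer there with probability at most $1/4$. With probability at least $1/4$, it therefore succeeds at one of at most $Er_M$ marked actions. Writing $x_t=4E^2r_t$, we obtain

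$$E>\eta_v\ge\frac{\Lambda}{4Er_M}=\frac{\Lambda E}{x_M},$$

so $x_M>\Lambda$. On the other hand, $x_{t+1}=x_t2^{x_t}\le2^{2^{x_t}}$. For large $n$ we have $\Lambda\ge\log\log n$, and thus

$$3E-2=\log^*n-2\le\log^*\Lambda\le\log^*x_M\le2E+\log^*(4E^2).$$

This is false for large $E$. ■

*Proof of Theorem 1.* By (1) and Lemma 1, the nodes with $\eta_vM_v\ge\theta$ contribute $O(\log n/\theta)\cdot\mathrm{OPT}$ to the ECR. Lemma 2 allows $\theta=1/2$ at every node, which gives the ratio $O(\log n)$.

Assume unit costs from now on. Each $\Delta$ is a sum of two terms, so it suffices to prove the ratio $O(\log n/\log\delta)$ when $\delta$ is its larger term. We may assume that $\delta$, and hence $n$, exceeds a sufficiently large constant. Note that $M_v\ge1$.

First let $\delta=\log^*n$. Apply Lemma 3(b) if $M_v\le\delta/3$, and Lemma 2 otherwise. In both cases $\eta_vM_v=\Omega(\log\delta)$.

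Next let $\delta=\log\log n/\log K$. If $M_v\le\delta/6$, then $K^{M_v}\le\sqrt\Lambda$, and Lemma 3(a) gives $\eta_v\ge\sqrt\Lambda/2=\Omega(\log\delta)$. Otherwise Lemma 2 gives $\eta_vM_v=\Omega(\log\delta)$.

Finally, let the actions be independent and $\delta=\log n/\log K$. Nodes with $M_v>\delta^{1/3}$ satisfy $\eta_vM_v=\Omega(\log\delta)$ by Lemma 2. The other nodes have $\eta_v\ge1/(2\delta^{1/3})$, so by Lemma 1 they contribute at most $2\delta^{1/3}(H(F)+\Lambda)$.

A successful action now identifies the fault. The optimal tree has branching at most $K$, so the source coding bound gives $H(F)\le\mathrm{OPT}\cdot\log K$. Since $\mathrm{OPT}\ge1$ and $\delta\le\log n$, the last contribution is at most

$$2\left(\delta^{-2/3}\log n+\delta^{1/3}\Lambda\right)\mathrm{OPT}=O(\log n/\log\delta)\cdot\mathrm{OPT}.\qquad■$$

## 3. UNEQUAL COSTS

Opening the boiler takes an hour, whereas reading a register takes a second. A well-chosen expensive observation can make many cheap ones useful, and these can lead to still cheaper ones. We show that it is hard to find the beginning of such a chain.

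**THEOREM 2.** *Assume the clique hypothesis. No polynomial-time algorithm has ratio $o(\log n)$ for troubleshooting with arbitrary fixed costs. This holds even with equally probable faults, noise-free yes/no observations, and independent perfect actions of cost 1, one for each fault.*

The reduction first turns a clique into a short linear dependence among vectors. It then uses the vectors to build chains of locks, which can be opened cheaply with the help of such a dependence.

Fix $D\ge3$ and a graph $G$ with $N$ vertices, where $N$ is sufficiently large in terms of $D$. Put

$$\nu=4\lceil\log N\rceil,\qquad n=2^\nu,\qquad L=\nu^4 .$$

In this section and the next, hidden constants may depend on $D$. The exponents in the running times do not.

### 3.1. Short Linear Dependences

The following lemma is a gap version of the Even Set problem. Bhattacharyya et al.[13] proved parameterized hardness of that problem with any constant gap. We need a polylogarithmic gap, so we give a direct proof. Hashing the labels of a solution to create a gap is also used for parameterized set cover.[14]

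**LEMMA 4.** *There is a number $k=k(D)$ and a randomized algorithm, running in time $O(N^5)$, with the following output. It produces $O(N^3)$ columns $c$, each with one of $k$ colors and a vector $z_c\in\mathbb F_2^d$, where $d=O(N\log N)$.*

*(a) If $G$ has a $D$-clique, there are $k$ columns, one of each color, whose vectors sum to zero.*

*(b) Otherwise, with probability $1-o(1)$, the vectors of any set of at most $L$ columns are linearly independent.*

*Proof.* Take $\ell=\binom D2$ *positions*, one for each pair $u<u'$ in $\{1,\dots,D\}$. Let $\Sigma$ be the set of ordered edges of $G$. Giving position $(u,u')$ the label $(x,y)\in\Sigma$ assigns vertex $x$ to $u$ and vertex $y$ to $u'$. A clique exists exactly when there are labels $a_1,\dots,a_\ell$ whose assignments agree.

Compare the assigned vertices bit by bit. This gives $O(\log N)$ *conditions* of the form

$$\varphi(a_i)=\psi(a_j),\qquad i\ne j,\quad\varphi,\psi:\Sigma\to\mathbb F_2 .$$

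For every pair $i\ne j$ we add the trivial condition with $\varphi=\psi=1$.

*Encoding the labels.* Put $R=12\ell$, $Q=\lceil N^{1/\ell}\rceil$, and $W=\{1,\dots,R\}\times\{1,\dots,Q\}$. Choose independent uniformly random functions $h_1,\dots,h_R:\Sigma\to\{1,\dots,Q\}$. With $e_w$ denoting a unit vector, define

$$P(a)=\sum_{r=1}^Re_{(r,h_r(a))}\in\mathbb F_2^W .$$

If the vectors of $t$ distinct labels sum to zero, each $h_r$ takes at most $t/2$ values on these labels. For $1\le t\le L$ and a single $r$, this has probability at most

$$Q^{t/2}\left(\frac{t}{2Q}\right)^t\le(L^2/Q)^{t/2}\le Q^{-t/4}.$$

For all $r$ together, the probability is at most $N^{-3t}$. There are at most $N^{2t}$ sets of $t$ labels. With probability $1-o(1)$, therefore, the vectors $P(a)$ of any set of at most $L$ labels are independent.

*The columns.* A column is a triple $c=(i,a,(w_j)_{j\ne i})$, where $i$ is a position, $a\in\Sigma$, and $w_j=(r_j,y_j)\in W$. Its color is $(i,(r_j)_{j\ne i})$, so there are $k=\ell R^{\ell-1}$ colors. Put

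$$t_c=e_{w_1}\otimes\dots\otimes e_{w_{i-1}}\otimes P(a)\otimes e_{w_{i+1}}\otimes\dots\otimes e_{w_\ell}.$$

The vector $z_c$ has one block for each condition $\varphi(a_{i'})=\psi(a_{j'})$. The block is $\varphi(a)t_c$ if $i=i'$, is $\psi(a)t_c$ if $i=j'$, and is zero otherwise. Since $|W|^\ell=O(N)$, the stated size and time bounds hold.

(a) Let $a_1,\dots,a_\ell$ satisfy all conditions. For each color $(i,(r_j)_{j\ne i})$, take the column with $a=a_i$ and $w_j=(r_j,h_{r_j}(a_j))$. At every position, the chosen tensors $t_c$ sum to $Z=P(a_1)\otimes\dots\otimes P(a_\ell)$. Each block of $\sum z_c$ thus has the form $(\varphi(a_i)+\psi(a_j))Z=0$.

(b) Assume the independence property of $P$. Suppose a nonempty set $Y$ of at most $L$ columns has $\sum_{c\in Y}z_c=0$. We show that $G$ has a clique.

Let $S$ be the set of labels occurring in $Y$. Extend the vectors $P(a)$, $a\in S$, to a basis of $\mathbb F_2^W$, and expand all tensors in the corresponding product basis.

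Let $Z_{i,a}$ be the sum of $t_c$ over the columns of $Y$ with position $i$ and label $a$. Every basis tensor in $Z_{i,a}$ has $i$th factor $P(a)$. Moreover, $Z_{i,a}\ne0$ whenever such columns exist, because they have distinct tuples $(w_j)_{j\ne i}$.

By the trivial conditions, $Z=\sum_aZ_{i,a}$ does not depend on $i$. Terms with different $a$ share no basis tensor, so $Z\ne0$. Choose a basis tensor occurring in $Z$. Considering each $i$ in turn, we see that it has the form $P(a_1)\otimes\dots\otimes P(a_\ell)$ with all $a_i\in S$. For each $i$, it occurs in $Z_{i,a}$ exactly when $a=a_i$.

The block of any condition gives

$$\sum_a\varphi(a)Z_{i,a}=\sum_a\psi(a)Z_{j,a}.$$

Comparing coefficients of the chosen basis tensor yields $\varphi(a_i)=\psi(a_j)$. Thus $a_1,\dots,a_\ell$ satisfy all conditions. ■

### 3.2. The Troubleshooting Model

We keep some parameters free for use in Section 4. Let $b\ge1$ and $\sigma$ be integers, with $16\le\sigma\le\log\nu+3$.

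*Key lengths.* Start at $\nu$ and apply the map $t\mapsto\max\{4\sigma,\lceil4\log t\rceil\}$ until $4\sigma$ is reached. This takes $O(\log^*\nu)$ applications. List the values in increasing order and precede them by $\sigma$:

$$s_1=\sigma<s_2=4\sigma<\dots<s_{J+1}=\nu .$$

We have $s_J\le4\log\nu+12$. Since $\lceil4\log t\rceil\le t/2$ for $t\ge64$, we also have $s_{j+1}\ge2s_j$ for $3\le j\le J$. Consequently,

$$J=O(\log^*n),\qquad\sum_{j=1}^Js_j=O(\log\nu),\qquad\sum_{j=3}^{J+1}\frac1{s_j}\le1. \tag{2}$$

For $2\le j\le J$, the inequalities $s_j\ge4\sigma$ and $s_j\ge4\log s_{j+1}$ give

$$2^{s_j}\ge2^\sigma s_{j+1}^3. \tag{3}$$

*Locks.* A *seed* is a family of matrices $X^{j,i}\in\mathbb F_2^{s_j\times d}$, for $1\le j\le J$ and $1\le i\le k$. Every column has one *lock* on each level $j=1,\dots,J$. Given a seed, the level-$j$ lock of a column $c$ of color $i$ has

$$\text{key }\ X^{j,i}z_c\qquad\text{and, if }j<J,\qquad\text{content }\ \big(X^{j+1,i'}z_c\big)_{i'\ne i}.$$

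The locks on level $J$ are called *top locks*. Random parities were used in a related way by Koch, Strassle, and Tan[15] to reduce a decoding problem to learning decision trees.

*Faults.* The faults are the $n$ words $f\in\{0,1\}^\nu$, all equally probable. The reduction draws an independent uniform seed for each fault. When $f$ is present, its seed determines the keys and contents above, and the content of every top lock is the word $f$.

*Steps.* Put $\gamma_1=1$, and for $j\ge2$ choose a cost $\gamma_j$ with $s_{j+1}^{-2}\le\gamma_j\le1$. Cut each content into the fewest possible pieces of at most $b$ bits. The model has the following steps.

1. For each fault $f$, an *individual action* $A_f$ of cost 1 repairs $f$ and no other fault.
2. For each lock on level $j$ and each $w\in\{0,1\}^{s_j}$, an observation of cost $\gamma_j$ tells whether the key is $w$.
3. For each such lock, word $w$, and piece, an observation of cost $\gamma_j$ returns the piece if the key is $w$. Otherwise it returns zeros.
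4. In the *dependent version* only, for each top lock and word $w$, an action of cost 1 repairs exactly the faults for which the key is $w$.

A step of type 2, 3, or 4 is said to *try* $w$ at its lock. Every observation has at most $2^b$ answers. There are $O(N^3)\,\nu^{O(1)}\le n$ steps besides the individual actions, and the whole model can be written down in time $O(N^9)$.

**LEMMA 5.** *If $G$ has a $D$-clique, then*

$$\mathrm{OPT}\le k2^\sigma+k\sum_{j=1}^{J-1}\gamma_j\left\lceil\frac{ks_{j+1}}b\right\rceil+\gamma_J\left\lceil\frac\nu b\right\rceil+1 .$$

*In the dependent version, the term $\gamma_J\lceil\nu/b\rceil$ can be omitted.*

*Proof.* Let $c_1,\dots,c_k$ be the columns from Lemma 4(a), with $c_i$ of color $i$. Find their level-1 keys by trying all words. Once their level-$j$ keys are known, for $j<J$, read the $k$ contents. The next key of $c_i$ is

$$X^{j+1,i}z_{c_i}=\sum_{i'\ne i}X^{j+1,i}z_{c_{i'}},$$

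and every summand has just been read. On level $J$, read the name of the fault from one top lock and perform its individual action. In the dependent version, perform instead the action of type 4 for the known top key. ■

### 3.3. Graphs Without a Clique

Put

$$B=\frac{\nu\,2^\sigma}{160\,k\sigma}.$$

**LEMMA 6.** *Suppose the vectors of any set of at most $L$ columns are linearly independent. With probability $1-o(1)$ over the seeds, every strategy has $\mathrm{ECR}\ge B/2$, in either version of the model.*

*Proof.* A strategy may depend on all the sampled seeds. We show that the relevant part of it belongs to a small family of trees that is fixed in advance.

*Step 1: Probing trees.* Transform a strategy as follows.

- At an individual action, keep only the failure branch.
- At a step that tries $w$ at a top lock, branch on whether the key is $w$. If it is, end in an *alarm* leaf. Otherwise continue along the branch for a wrong word.
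- At every other observation, provide a branch for each conceivable answer.
- End in an *open* leaf whenever the strategy has no corresponding branch, or its next step would bring the total cost above $B$.

The resulting *probing tree* can be run on any seed, without a fault name. Suppose the seed of $f$ reaches an open leaf and $A_f$ is not on its path. The original strategy then follows the same path on $f$ without a repair. It must continue, so it pays more than $B$ on $f$.

Each step costs at least $\nu^{-2}$, so every path has at most $B\nu^2\le L$ steps.

*Step 2: Independent locks.* Run a fixed probing tree on a fresh uniform seed. For any set of at most $L$ columns, all the vectors $X^{j,i}z_c$ are independent and uniform. The keys and contents consist of distinct members of this family, where we ignore the contents of top locks. Every node is therefore reached with the same probability as if *all* locks were independent and uniform. We calculate under this latter distribution.

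A lock on level $j$ consists of $T_j$ random bits, where $T_j=s_j+(k-1)s_{j+1}$ for $j<J$, and $T_J=s_J$. Let $q_\lambda$ be the number of steps made at lock $\lambda$.

Fix the values of all locks except a lock $\lambda$ on level $j$. Follow the path on which every step at $\lambda$ gets the result for a wrong word. Let $w_1,\dots,w_g$ be the distinct words tried at $\lambda$ on this path, in order. If the key is $w_t$, the actual run makes at least $t$ steps at $\lambda$. If the key is none of these words, it makes at least $g$. The conditional mean of $q_\lambda$ is thus at least $g/2$. The probability $u$ that the correct key is tried satisfies

$$u=g2^{-s_j}\le2^{1-s_j}\,\mathbb E[q_\lambda\mid\text{other locks}]. \tag{4}$$

The leaf reached is a function of a variable that equals the $T_j$ bits of $\lambda$ if its key is among $w_1,\dots,w_g$, and equals a blank symbol otherwise. The entropy of this variable is

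$$uT_j+(1-u)\log\frac1{1-u}\le u(T_j+2).$$

Averaging over the other locks gives

$$H(\text{leaf}\mid\text{all locks except }\lambda)\le(T_j+2)2^{1-s_j}\,\mathbb E q_\lambda\le8k\sigma2^{-\sigma}\gamma_j\,\mathbb Eq_\lambda. \tag{5}$$

For $j=1$, the last inequality follows from $T_1+2\le4k\sigma$. For $j\ge2$, it follows from $T_j+2\le2ks_{j+1}$, inequality (3), and $\gamma_j\ge s_{j+1}^{-2}$.

Order the locks and denote their values by $U_\lambda$. These values are independent and determine the leaf. The chain rule for mutual information therefore gives

$$H(\text{leaf})=\sum_\lambda I(\text{leaf};U_\lambda\mid U_{<\lambda})\le\sum_\lambda I(\text{leaf};U_\lambda\mid U_{\ne\lambda})=\sum_\lambda H(\text{leaf}\mid U_{\ne\lambda}).$$

Every path costs at most $B$, so (5) yields

$$H(\text{leaf})\le8k\sigma2^{-\sigma}B=\nu/20. \tag{6}$$

Similarly, by (3) and (4), the probability of an alarm is at most

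$$2^{1-s_J}B/\gamma_J\le\frac{2B}{\nu2^\sigma}\le\frac1{10}.$$

*Step 3: Pruning.* Replace every topmost node of probability less than $n^{-1/2}$ by a *rare* leaf. A run through such a node previously ended in a leaf whose probability was also less than $n^{-1/2}=2^{-\nu/2}$. By (6) and Markov's inequality, rare leaves have total probability at most $1/10$. The pruned tree thus reaches an open leaf with probability at least $8/10$.

It has at most $\sqrt n$ inner nodes at each depth, and hence at most $L\sqrt n$ inner nodes in all. Each has at most $2^{ks_J}=\nu^{O(k)}$ children. For large $N$, the pruned tree has at most $n^{2/3}$ nodes.

*Step 4: Sampling.* Consider all trees of this form that have at most $n^{2/3}$ nodes and reach an open leaf with probability at least $8/10$ on a uniform seed. This family does not depend on the sampled seeds. A tree is specified by listing its node labels in preorder, and there are at most $2n+3$ labels. The family therefore has at most $(2n+4)^{n^{2/3}}=e^{o(n)}$ members.

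For a fixed member, Hoeffding's inequality shows that fewer than $7n/10$ of the sampled seeds reach open leaves with probability at most $e^{-n/50}$. With probability $1-o(1)$, this happens for no member.

Now take any strategy and its pruned tree. At least $7n/10$ faults reach open leaves. At most $n^{2/3}\le n/5$ faults have their individual action in that tree. By Step 1, the strategy pays more than $B$ on at least $n/2$ faults. ■

*Proof of Theorem 2.* Use the version without actions of type 4. Choose $b=1$, $\sigma=16$, and $\gamma_j=s_{j+1}^{-2}$ for $j\ge2$.

If $G$ has a $D$-clique, Lemma 5 and (2) give $\mathrm{OPT}=O(1)$. Otherwise, Lemmas 4 and 6 give $\mathrm{OPT}\ge B/2=\Omega(\log n)$ with probability $1-o(1)$.

Suppose a polynomial-time algorithm has ratio $o(\log n)$. Run it on the model, and compute the ECR of its strategy by following the strategy on each fault. Report a clique exactly when $\mathrm{ECR}<B/2$.

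For every fixed $D$, this answer is correct with probability $1-o(1)$ as $N$ grows. The finitely many small values of $N$ can be handled by exhaustive search. The running time is $O(N^a)$ with $a$ independent of $D$, contrary to the clique hypothesis. ■

## 4. UNIT COSTS

On a help line, every question and every attempted repair may take about the same time. The chain of Lemma 5 then has a cost that grows with $n$. Each of its levels needs at least one step, and its contents are read about $\log K$ bits at a time. Dependent actions shorten the chain, because one needs only a top key, of $O(\log\log n)$ bits, to select a repair. Independent actions require the name of the fault, of $\log n$ bits. This explains the quantities $\Delta_{\rm dep}$ and $\Delta_{\rm ind}$.

**THEOREM 3.** *Assume the clique hypothesis. Let $K=K(n)$, with $2\le K\le n$, be computable in time polynomial in $n$. Consider unit-cost troubleshooting with noise-free observations that have at most $K$ answers. No polynomial-time algorithm has ratio $o(\log n/\log\Delta_{\rm dep})$ for dependent actions, or ratio $o(\log n/\log\Delta_{\rm ind})$ for independent actions. Both statements hold even with equally probable faults and perfect actions.*

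*Proof.* For dependent actions, use the dependent version of the model and put $\Delta=\Delta_{\rm dep}$. For independent actions, omit the actions of type 4 and put $\Delta=\Delta_{\rm ind}$. In both cases choose

$$b=\lfloor\log K\rfloor,\qquad\sigma=\max\{16,\lceil\log\Delta\rceil\},\qquad\gamma_1=\dots=\gamma_J=1 .$$

Since $2\le\Delta\le2\nu$, this value of $\sigma$ is admissible. It satisfies $2^\sigma=\Theta(\Delta)$ and $\sigma=\Theta(\log\Delta)$.

Suppose $G$ has a $D$-clique. In the dependent version, Lemma 5 and (2) give

$$\mathrm{OPT}=O\!\left(2^\sigma+\log^*n+\frac{\log\nu}{b}\right)=O(\Delta).$$

With independent actions there is an additional term $\lceil\nu/b\rceil$, and again $\mathrm{OPT}=O(\Delta)$.

If $G$ has no $D$-clique, Lemmas 4 and 6 give, with probability $1-o(1)$,

$$\mathrm{OPT}\ge\frac B2=\Omega\!\left(\Delta\cdot\frac{\log n}{\log\Delta}\right).$$

An algorithm with ratio $o(\log n/\log\Delta)$ would distinguish these cases, exactly as in the proof of Theorem 2. ■

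## 5. SEARCH WITH FEEDBACK

A customer who fails to find a spare part in one shop may learn where to look next. Chawla et al.[9] study two models of such a search. In both, one of $n$ explicitly listed scenarios is drawn from a known distribution.

> Min-sum set cover with feedback: Each scenario specifies a nonempty set of acceptable elements. Visiting an element has a cost and reveals feedback determined by the scenario. The goal is to minimize the expected cost of reaching an acceptable element.

> Pandora's box with correlated values: Each scenario specifies a nonnegative value for every box. Opening a box has a cost and reveals its value. The goal is to minimize the expected sum of the opening costs and the least value seen.

In both problems the order of the search may depend on everything observed so far.

**THEOREM 4.** *Assume the clique hypothesis. Min-sum set cover with feedback has threshold $\log n$ with arbitrary costs and threshold $\log n/\log\log^*n$ with unit costs. Pandora's box with correlated values and arbitrary opening costs has threshold $\log n$.*

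*Proof.* Troubleshooting with perfect actions is a special case of the first problem, in which an observation is an element that is never acceptable. The lower bounds follow from Theorem 2 and from Theorem 3 with $K=n$.

Conversely, replace every element by an action that tests its acceptability and an observation that returns its feedback, each with the cost of the element. The optimum at most doubles. Any troubleshooting strategy can be imitated at no greater cost by visiting the corresponding elements. The upper bounds follow from Theorem 1 with $K=n$.

For Pandora's box, a polynomial-time algorithm with ratio $O(\log n)$ for arbitrary opening costs is given in Corollary 3.3 of Chawla et al.[9] For the lower bound, turn each step of the model in Theorem 2 into a box with the same cost. The box of $A_f$ has value 0 in scenario $f$ and value $n$ otherwise. The box of an observation has value $n$ or $n+1$, according to its answer.

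A troubleshooting strategy gives a search policy of equal cost. A search policy that stops without seeing 0 pays at least $n$ in addition to its opening costs, which is enough to try all individual actions. It can therefore be converted into a troubleshooting strategy of no greater cost, and Theorem 2 applies. ■

## 6. CONCLUSIONS

For single-fault troubleshooting with fixed costs and noise-free observations, a one-step rule has the best possible order of approximation, assuming the clique hypothesis. The same rule serves for unit and arbitrary costs, for dependent and independent actions, and for any number of answers. Polynomial-time lookahead may improve the constant factor, but it cannot improve the worst-case order.

The lower bounds also hold in any richer model that contains ours, including models with noisy observations or dependent costs. The upper bounds are proved only for the model of Section 1.1. We have not determined the leading constants, and our reductions use randomness.
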